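# ASYMPTOTICALLY OPTIMAL FIXED AND SEQUENTIAL DESIGNS FOR BIO-ASSAY WITH A DIRICHLET PROCESS PRIOR

Claude

*Autonomous unpublished manuscript*

In quantal bio-assay a distribution function $G$ is observed only through yes-or-no responses at doses chosen by the statistician. Antoniak gave $G$ a Dirichlet process prior and conjectured that equally spaced doses form the best fixed design. He also asked for the best sequential designs, with fixed or variable sample size, for obtaining confidence bands. Kuo disproved the conjecture by solving some special cases.

This paper solves these design problems to first order in large samples, for a prior with parameter a fixed multiple $M$ of Lebesgue measure on $[0,1]$ and a continuous positive weight function. Under integrated squared error, the least Bayes risk is asymptotic to an explicit constant times $(\log n)/n$ for fixed designs, for sequential designs with $n$ trials, and for sequential designs with $n$ expected trials. With uniform weight, the doses of an optimal fixed design must approach the semicircle law, and equal spacing has limiting efficiency $3\pi^2/32$ for every $M$. Sequential choice of the doses divides the least risk, in the limit, by at least $12/\pi$.

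We also obtain, with exact constants, the least area of a simultaneous band for $G$ and the least number of trials needed for a band of given area. Coverage is computed under the prior.

*Key words and phrases.* Dirichlet process, bio-assay, Bayes risk, optimal design, sequential design, confidence band, change point.

## 1. Introduction

When a random sample from a distribution $G$ is observed directly, Ferguson's Dirichlet process prior [6] gives the Bayes estimate and its risk in closed form. In a bio-assay we see only whether each animal responds to its dose. Antoniak [1] showed that the posterior distribution is then a mixture of Dirichlet processes, with a number of components that grows quickly with the number of doses. This makes it difficult to compare one design with another. At the end of Section 7 of [1] he raised three questions.

1. What is the best fixed design? For a uniform prior guess and uniform weight he conjectured that it is one trial at each of the doses $i/(n+1)$. Ramsey [14] had come to the same conclusion in a related model.
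2. What is the best sequential design, when the sample size is fixed and when it is variable?
3. How should such designs be chosen if the aim is a confidence band for $G$?

Kuo [9] found the optimal doses when there is one dose level, when there are two animals, and in the limit of vanishing prior mass. Her results show that the conjecture is false in general. Bhattacharya [2] and Gelfand and Kuo [7] gave methods for computing the posterior distribution for a given design. We know of no determination of the best attainable risk in large samples, or of an optimal sequential design.

We answer the three questions asymptotically. Let $G$ be the distribution function of a Dirichlet process on $[0,1]$ with parameter $M\,dt$, where $M>0$ is fixed. Let $w$ be continuous and strictly positive on $[0,1]$, and write $\|f\|^2=\int f^2w\,dt$. A parameter with any continuous positive density on $[0,1]$ is reduced to this case by a change of dose scale. Put

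$$\sigma(t)=\sqrt{G(t)(1-G(t))},\qquad v(t)=w(t)E\sigma^2(t)=\frac{M}{M+1}\,t(1-t)\,w(t),$$

$$S=\int_0^1\sigma\sqrt w\,dt,\qquad V=4M\,\Gamma(5/3)^3\Big(\int_0^1(\sigma w)^{2/3}dt\Big)^3 .$$

For the loss $\|G-\hat G\|^2$, the least Bayes risk is asymptotic to $(\log n)/n$ times

$$\frac{3M}{2}\Big(\int_0^1\sqrt v\,dt\Big)^2,\qquad \frac{\pi M}{8}E(S^2),\qquad \frac{\pi M}{8}(ES)^2$$

for fixed designs, sequential designs with $n$ trials, and sequential designs with $n$ expected trials respectively. The least area of a band based on $n$ sequential trials is asymptotic to $(Vn^{-1}\log n\,\log\log n)^{1/2}$, in the sense made precise in Theorem 3. These are limit statements with logarithmically slow error terms, and we make no claim about small samples.

The constants can be explained as follows. About $(M/2)\log n$ jumps of $G$ are large enough to be seen in $n$ trials. Each brings two unknowns, its position and the level that follows it. Under a fixed design the level costs one unit of risk and the position costs two. A sequential design finds the positions almost free of charge by bisection. It then shares its trials among intervals whose lengths are nearly exponential, which reduces the cost of a level by the factor $\Gamma(3/2)^2=\pi/4$. The proofs must also show that jumps near the limit of visibility are negligible, and that no irregular arrangement of doses does better.

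Several of our tools are borrowed. Noisy bisection goes back to Burnashev and Zigangirov [3], and the allocation rule is Neyman's [11]. Adaptive sampling of step functions has been studied by Castro, Willett and Nowak [4] and by Lan, Banerjee and Michailidis [10]. Okoroafor, Gupta, Kleinberg and Goh [12] determine, up to a constant factor, the worst-case number of threshold queries needed to estimate a distribution function on a finite set. The Brownian limit for a single small jump is classical; see Ibragimov and Has'minskii [8]. Proposition 1 adapts a familiar argument from information theory, for which see Xu and Raginsky [15].

Section 2 describes the atoms of $G$. Section 3 proves two properties of the posterior distribution that hold for all designs, and Section 4 treats a single jump. Sections 5–7 take up fixed designs, sequential designs and bands.

## 2. Atoms of the Dirichlet process

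**DEFINITION 1.** A *design* chooses doses $t_1,t_2,\ldots$ in $[0,1]$ and a finite number $N$ of trials. Each dose, and the decision to stop, may depend on earlier responses and on independent randomization. Given $G$ and the past, the response $Y_i$ is Bernoulli with mean $G(t_i)$. The design is *fixed* if $N$ and the doses are constants. Its *risk* is $R=E\|G-\hat G\|^2$, where $\hat G$ is the posterior mean.

Probabilities refer to the joint distribution of $G$ and the data. We use the same letter for $G$ and its measure. Two known properties of the process will be needed; see [6] and [13].

(i) $G=\sum p_i\delta_{\theta_i}$, where the positions $\theta_i$ are i.i.d. uniform and independent of the sizes $p_i=\gamma_i/\gamma$. The $\gamma_i$ form a Poisson process with intensity $Me^{-y}dy/y$. Their sum $\gamma$ is gamma distributed with shape $M$ and is independent of $G$.

(ii) For $F\ge0$, summing over ordered $r$-tuples of distinct atoms,

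$$E\sum F\Big((\theta_{i_j},p_{i_j})_{j\le r};\,G-\sum_j p_{i_j}\delta_{\theta_{i_j}}\Big)=\int EF\big((\theta_j,p_j)_{j\le r};(1-p)G\big)\,M^r(1-p)^{M-1}\prod_j\frac{d\theta_j\,dp_j}{p_j},$$

where $p=\sum p_j<1$. This is Mecke's formula for the Poisson process in (i).

Throughout, $n$ is large and

$$L=\log n,\qquad k=\frac{ML}2,\qquad \Lambda=e^{(\log L)^2},\qquad x=\frac{\Lambda}{\sqrt n},\qquad \omega=\frac1{\sqrt{\Lambda n}} .$$

Note that $\Lambda$ exceeds every power of $L$. An atom is *large* if its size exceeds $x$, *small* if its size is at most $1/(\Lambda\sqrt n)$, and *medium* otherwise. Let $K$ be the number of large atoms. Divide $(0,1]$ into $J$ equal *cells*, where $J$ is the power of 2 in $[L^5,2L^5)$.

The letter $\eta$ denotes a small positive number that tends to zero after $n\to\infty$. Constants $C,c$ do not depend on $n$ or $\eta$. Constants $C_\eta,c_\eta$ and the $o(1)$ terms may depend on $\eta$.

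**LEMMA 1.** *Outside an event of probability $O(n^{-2})$, at most $CL$ atoms exceed $n^{-3}$. Also $K/k\to1$ in probability and $EK^2=O(L^2)$. The event $\Omega$ on which the following hold has $P(\Omega^c)=O(L^{-2})$.*

(a) *At most $CL$ atoms are not small, and at most $(\log L)^3$ are medium.*

(b) *The small atoms have total size at most $\omega$.*

(c) *The atoms that are not small lie at least $L^{-4}$ from each other and from 0 and 1, and at least $L^{-8}$ from the ends of every cell.*

(d) *Every interval of length $L^{-3/4}$ contains a large atom.*

PROOF. For $y\le1$, the number of $\gamma_i>y$ is Poisson with mean $M\log(1/y)+O(1)$. Since $P(\gamma<n^{-2/M})=O(n^{-2})$, a Poisson tail bound gives the first assertion. The bound on $EK^2$ follows because $K\le\sqrt n$. Comparison with the Poisson counts at $y=Lx$ and $y=x/L$ gives $K/k\to1$, and also $P(K<k/2)=O(L^{-2})$.

By (ii), the expected number of sets of $r=\lceil(\log L)^3\rceil$ medium atoms is at most $(C\log\Lambda)^r/r!=o(L^{-2})$. The expected total size of the small atoms is $O(1/(\Lambda\sqrt n))$. Markov's inequality gives (a) and (b).

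Finally, condition on the sizes and suppose that (a) holds and $K\ge k/2$. Then (c) fails with probability $O(L^2L^{-4}+LJL^{-8})$, and (d) with probability $O(L^{3/4}\exp(-cL^{1/4}))$. □

**LEMMA 2.** *Cut $[0,1]$ at all the large atoms and at any selection of the medium atoms. Let $\ell_j$ be the lengths of the resulting intervals, and choose a point $s_j$ in each. If $0\le\beta<1$ and $f$ is continuous on $[0,1]^2$, then in probability*

$$k^{\beta-1}\sum_j\ell_j^\beta f(s_j,G(s_j))\to\Gamma(1+\beta)\int_0^1f(t,G(t))\,dt .$$

*The left side is bounded on $\Omega$.*

PROOF. Let $\nu_n=k^{\beta-1}\sum\ell_j^\beta\delta_{s_j}$. If we cut only at the large atoms, then given $K$ the $\ell_j$ are independent exponential variables divided by their sum. The law of large numbers gives $\nu_n[0,t]\to\Gamma(1+\beta)t$ in probability for each $t$.

By Hölder's inequality, any $r$ of the intervals satisfy $\sum\ell_j^\beta\le r^{1-\beta}$. Hence $(\log L)^3$ further cuts do not affect the limit, and the total mass of $\nu_n$ is bounded on $\Omega$. Every subsequence now has a further subsequence along which $\nu_n$ converges weakly almost surely. Since $f(t,G(t))$ is bounded and has only countably many discontinuities, the result follows. □

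## 3. Properties of the posterior distribution

Our first proposition says, roughly, that a few extra trials can replace any side information of small entropy. It lets us disregard rare events and the search for medium atoms.

**PROPOSITION 1.** *Let $D$ be the record of any design. Let $D'$ be the responses at further fixed doses, which leave no gap longer than $b$ in $[0,1]$. Let $Z$ be a function of $(G,D)$ with at most $e^H$ values, and let $\Omega'$ be an event determined by $(G,D)$. If $f$ is any estimate computed from $(D,Z)$, the risk of the combined design satisfies*

$$R\le E[1_{\Omega'}\|f-G\|^2]+Cb\,\{1+H+L^2P(\Omega'^c)\}+Cn^{-2}.$$

PROOF. Define $Z^*$ to record whether $\Omega'$ occurs and, if so, the value of $Z$. Off $\Omega'$, let it list the atoms exceeding $n^{-3}$, with sizes and positions rounded to multiples of $n^{-4}$, provided there are at most $CL$ of them. Otherwise let it take a single default value. The entropy of $Z^*$ satisfies

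$$H^*\le\log2+H+CL^2P(\Omega'^c).$$

Use $f$ on $\Omega'$, the listed atoms when there is a list, and zero otherwise. By Lemma 1 and (ii), this estimate has risk at most $E[1_{\Omega'}\|f-G\|^2]+Cn^{-2}$.

It remains to compare

$$r_1(t)=E\operatorname{Var}(G(t)\mid D,D')\quad\text{and}\quad r_2(t)=E\operatorname{Var}(G(t)\mid D,Z^*).$$

Let $Y_i'$ be the response at the $i$th further dose $s_i$, and let $\mathcal F_i$ be generated by $D,Y'_1,\ldots,Y'_{i-1}$. Put $a_i=E(G(s_i)\mid\mathcal F_i)$ and $a_i^*=E(G(s_i)\mid\mathcal F_i,Z^*)$. These are the corresponding conditional probabilities that $Y_i'=1$. By orthogonality and Pinsker's inequality,

$$r_1(s_i)\le E(G(s_i)-a_i)^2\le r_2(s_i)+E(a_i-a_i^*)^2\le r_2(s_i)+\tfrac12I(Z^*;Y_i'\mid\mathcal F_i),$$

where $I$ is mutual information. The chain rule gives $\sum_i(r_1-r_2)_+(s_i)\le H^*/2$.

Each of $r_1,r_2$ is a difference of two nondecreasing functions with values in $[0,1]$. Thus $(r_1-r_2)_+$ has total variation at most 4, and its integral is at most $2b(H^*/2+4)$. □

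For lower bounds we give the statistician extra information, chosen so that the levels of $G$ become nearly independent. Let $\theta_1<\cdots<\theta_K$ now denote the positions of the large atoms. Let $u_j$ be the total size of the first $j$ of them, and let $G_0$ be $G$ with its large atoms removed. For $1\le j<K$ put

$$I_j=[\theta_j,\theta_{j+1}),\qquad \ell_j=|I_j|,\qquad w_j=\int_{I_j}w\,dt,$$

so that $G=u_j+G_0$ on $I_j$. With $\delta=x\Lambda^{-1/2}$, set

$$c_j=\delta\lfloor u_j/\delta\rfloor,\qquad\sigma_j^2=c_j(1-c_j),\qquad\mathcal J=\{j:\eta\le c_j\le1-\eta\}.$$

After the experiment, make $\lceil n/L^3\rceil$ more trials at each $\theta_j$. Let $N_j$ be the total number of trials in $I_j$, and let $e_j=\sigma_j/\sqrt{N_j}$. On $\Omega$ we have $\sum N_j\le N':=N+Cn/L^2$. Let $\mathcal G$ be generated by $K$, $G_0$, the $\theta_j$ and the $c_j$. Let $\mathcal H$ be generated by $\mathcal G$ and all the data.

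**PROPOSITION 2.** *For any sequence of designs there are $\mathcal H$-measurable events $\Omega_1\subset\Omega\cap\{N\le nL\}$, with $P(\{N\le nL\}\setminus\Omega_1)\to0$, on which the following hold uniformly.*

(a) *Given $\mathcal H$, the density of $(u_1,\ldots,u_{K-1})$ is $(1+o(1))\prod f_j(u_j)$, where $f_j$ is a probability density on $[c_j,c_j+\delta)$.*

(b) *For $j\in\mathcal J$, $\operatorname{Var}(u_j\mid\mathcal H)\ge(1-o(1))\sigma_j^2/N_j$.*

(c) *For $j\in\mathcal J$, every interval of length at most $2(1-\eta)(2\log L)^{1/2}e_j$ has $f_j$-probability at most $1-L^{\eta-1}$.*

PROOF. Given $K$, $G_0$ and the positions, $u_0=0$ and $u_K$ are known. By (ii), the remaining $u_j$ have density proportional to

$$\prod_{j=1}^K(u_j-u_{j-1})^{-1}1\{u_j-u_{j-1}>x\}.$$

The probability of an atom with size in $(x,x+2\delta]$ is $O(\delta/x)$. Hence, with probability tending to one, the indicators equal one throughout the box $\prod[c_j,c_j+\delta)$. On $\Omega$ the density then varies over the box by a factor at most $(1+2\delta/x)^K=1+o(1)$. The likelihood, even for a sequential design, is a product of one factor for each $u_j$. Taking $f_j$ proportional to that factor proves (a).

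For $j\in\mathcal J$, write $g_i(u)=u+G_0(t_i)$ for the doses in $I_j$. On $\Omega$ this is $c_j+o(1)$ throughout $[c_j,c_j+\delta)$. We have

$$(\log f_j)'=\sum\frac{Y_i-g_i}{g_i(1-g_i)},\qquad-(\log f_j)''=\sum\Big\{\frac{Y_i}{g_i^2}+\frac{1-Y_i}{(1-g_i)^2}\Big\}.$$

Given $G$, both $\sum(Y_i-g_i)$ and the first sum, evaluated at the true $u_j$, are martingales along the successive trials in $I_j$. Their increments are bounded by $C_\eta$. Apply Azuma's inequality, with a union bound over $j$ and over all numbers of trials up to $2nL$. Apart from an event of probability $o(1)$, both sums are at most $L\sqrt{N_j}$ in absolute value whenever $N\le nL$.

Since $N_j\ge n/L^3$, it follows that $\sum Y_i/N_j=c_j+o(1)$. Therefore

$$-(\log f_j)''=(1+o(1))\,e_j^{-2}\quad\text{throughout }[c_j,c_j+\delta).\tag{1}$$

The mode of $f_j$ is consequently within $L/\sqrt{N_j}\le L^{5/2}/\sqrt n$ of the true $u_j$. Given $\mathcal G$ the $u_j$ are nearly uniform on the box, so with probability tending to one they all lie at least $\delta/L^2$ from the ends of their intervals. Each mode then lies at least $Le_j$ from those ends.

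Let $\Omega_1$ be the part of $\Omega\cap\{N\le nL\}$ on which (a), (1) and this last property hold. There $f_j$, centered at its mode and scaled by $e_j$, converges to the standard normal density. Together with (a), this gives (b).

For (c), put $z=(1-\eta)(2\log L)^{1/2}$. An interval of length $2ze_j$ misses one of the two open intervals lying between $ze_j$ and $(z+1)e_j$ from the mode. By (1), each of these has probability at least $c\exp\{-(1+o(1))(z+1)^2/2\}\ge L^{\eta-1}$. □

## 4. Locating a single jump

Let $X$ be a two-sided Brownian motion with $X(0)=0$, mean $-|u|/2$ and variance $|u|$. If the function $1\{\theta\le t\}$ is observed in unit white noise, then under $\theta$ the log likelihood ratio of $\theta+u$ to $\theta$ is distributed as $X(u)$. Let $\rho(T)$ be the Bayes risk for estimating this function in $L^2[0,T]$ when $\theta$ is uniform on $[0,T]$.

We use Dufresne's identity [5]: the variable $2/\int_0^\infty e^{X(u)}du$ is standard exponential. Put $F_X(t)=\int_{-\infty}^te^X\big/\int_{-\infty}^\infty e^X$.

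**LEMMA 3.** *We have $\rho(T)\to2$ as $T\to\infty$, and $E\int(F_X(t)-1\{t\ge0\})^2dt=2$.*

PROOF. Let $Q_\pm(s)=\int_0^se^{X(\pm u)}du$. Fix $t$, and write $Q_-=Q_-(t)$ and $Q_+=Q_+(T-t)$. Change measure from the parameter $\theta$ to the parameter $t$. The mean squared error of the posterior mean at $t$, integrated over $\theta$, becomes

$$E\,\frac{Q_-Q_+^2+Q_+Q_-^2}{(Q_-+Q_+)^2}=E\Big(\frac1{Q_-}+\frac1{Q_+}\Big)^{-1}.$$

As $t$ and $T-t$ tend to infinity, this increases to $2E(1/\gamma')=2$, where $\gamma'$ is a sum of two independent standard exponentials. Averaging over $t$ proves the first assertion. The same calculation on the whole line, with translation invariance, proves the second. □

**LEMMA 4.** *Consider a sequence of problems in which $\theta$ is uniform on $(0,1]$ and, given $\theta$, the responses at doses $t_i\in(0,1]$ are independent with means $g_i+p1\{\theta\le t_i\}$. Everything except $\theta$ is known. Suppose $p\to0$, $\max|g_i-a|\to0$ for some $a\in(0,1)$, and, for some $T\in(0,\infty)$,*

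$$\frac{p^2\,\#\{i:t_i\le y\}}{a(1-a)}\to Ty\qquad(0\le y\le1).$$

*Then the Bayes risk for estimating $1\{\theta\le t\}$ in $L^2[0,1]$ tends to $\rho(T)/T$.*

PROOF. Under $\theta$, the log likelihood ratio of $y$ to $\theta$ is a sum of independent terms, one for each dose between these points. Each term is $O(p)$, with variance asymptotic to $p^2/(a(1-a))$ and mean asymptotic to minus half of this. By the functional central limit theorem the process converges in law, in the uniform norm, to $X(T(y-\theta))$. The loss of the posterior mean is a bounded continuous functional of this process. Take expectations and integrate over $\theta$. □

For the upper bound we need a version in which the two levels are known only approximately. Let $Y_1,\ldots,Y_r$ be independent Bernoulli variables. Suppose their means are within $\xi p$ of $a$ for $i\le i_0$ and within $\xi p$ of $a+p$ for $i>i_0$, where $0<p\le1$ and $\xi\le1/100$. Let $\hat a,\hat b$ be numbers within $\xi p$ of $a,a+p$. For $q\in[\eta,1/4]$, put $m=q/p^2$ and define probabilities

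$$\pi_j\propto\exp\Big\{\frac{\hat b-\hat a}q\sum_{i\le j}\Big(\frac{\hat a+\hat b}2-Y_i\Big)\Big\}\qquad(0\le j\le r).$$

Let $F_j=\pi_0+\cdots+\pi_j$ and $\mathcal E=E\sum_j(F_j-1\{j\ge i_0\})^2$.

**LEMMA 5.** (a) *If $\min(i_0,r-i_0)\ge m$, then $\mathcal E\le C_\eta m$. When $q=1/4$ the constant is absolute.*

(b) *If moreover $p\to0$, $\xi\to0$, $q/(a(1-a))\to1$ and $\min(i_0,r-i_0)/m\to\infty$, then $\mathcal E/m\to2$.*

PROOF. On each side of $i_0$, $\log(\pi_j/\pi_{i_0})$ is a sum of independent steps. Their means lie between $-0.6/m$ and $-0.4/m$, and their squared ranges are at most $2/(qm)$. By Hoeffding's maximal inequality, for $y\ge10$ the following hold except with probability $Ce^{-cqy}$:

$$\log\frac{\pi_j}{\pi_{i_0}}\le-\frac{|j-i_0|}{4m}\ \text{ when }|j-i_0|\ge ym,\qquad\log\frac{\pi_j}{\pi_{i_0}}\ge-\frac y8\ \text{ when }|j-i_0|\le m.$$

Dividing the sum of the first group of probabilities by the sum of the second, we obtain

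$$E\sum_{|j-i_0|\ge ym}\pi_j\le C_\eta e^{-c_\eta y}.\tag{2}$$

Summation proves (a). Under the conditions of (b), $\log(\pi_{i_0+\lfloor um\rfloor}/\pi_{i_0})$ converges in law to $X(u)$ on compact intervals. By (2), $F_{i_0+\lfloor um\rfloor}$ converges in law to $F_X(u)$, and its mean squared error is dominated by $C_\eta e^{-c_\eta|u|}$. Now use Lemma 3. □

## 5. A fixed design problem

**DEFINITION 2.** Let $h$ be a continuous, strictly positive probability density on $[0,1]$. A sequence of fixed designs is *regular with density $h$* if the number of doses in an interval $I$ is $n\int_Ih\,dt+O(1)$, uniformly in $I$.

The quantiles of $h$ of orders $i/(n+1)$ form such a sequence.

**THEOREM 1.** (a) *A regular sequence with density $h$ has risk*

$$R\sim\frac{3M}2\,\frac{\log n}n\int_0^1\frac vh\,dt .$$

(b) *The infimum of the risk over all fixed designs with $n$ trials satisfies*

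$$R_n^{\rm fix}\sim\frac{3M}2\Big(\int_0^1\sqrt v\,dt\Big)^2\frac{\log n}n .$$

*If a sequence of such designs has $R\sim R_n^{\rm fix}$, then the empirical distribution of its doses converges weakly to the distribution with density proportional to $\sqrt{t(1-t)w(t)}$.*

PROOF. *Part 1: the upper bound in* (a). Take $1/\eta$ to be an integer. Set aside every $(1/\eta)$th dose, in increasing order, to form $D'$. The remaining data $D$ have dose counts governed by $h'=(1-\eta)h$.

Divide $[0,1]$ into $\lceil\Lambda^3\rceil$ equal intervals. On $\Omega$, let $Z$ list those that contain medium atoms. In Proposition 1 we may take $\Omega'=\Omega$, $H=O((\log L)^5)$ and $b\le C_\eta/n$, so the additional terms are $o(L/n)$. It therefore suffices to bound the loss on $\Omega$ of an estimate based on $(D,Z)$. Fix $G$ in $\Omega$.

Call a cell *marked* if it contains an atom that is not small. The cells with medium atoms are known from $Z$. In each other cell, compare the average responses in its first and last portions of length $L^{-8}$, and declare a large atom if they differ by more than $x/2$. By Lemma 1(b),(c) and Hoeffding's inequality, all these decisions are correct except with probability $O(n^{-2})$. Our estimate will be bounded, so we may treat the marked cells as known.

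Let $I_j$ denote, in this part only, the intervals between marked cells, and choose $s_j\in I_j$. Their lengths lie between $L^{-4}/2$ and $L^{-3/4}$, and $G$ varies by at most $\omega$ on each. Estimate $G$ on $I_j$ by the average $\hat g_j$ of the responses there. The number of these responses is $(1+o(1))nh'(s_j)|I_j|$, so the risk on $I_j$ is at most

$$\frac1n\Big\{\frac{\sigma^2w}{h'}(s_j)+o(1)\Big\}.\tag{3}$$

Now consider the marked cell between $I_j$ and $I_{j+1}$. Let its atom have position $\theta$ and size $p$, and put $a=G(\theta-)$. We use $(1-F)\hat g_j+F\hat g_{j+1}$, where $F(t)\in[0,1]$ estimates $1\{\theta\le t\}$. The error is at most

$$p\,|F(t)-1\{\theta\le t\}|+|\hat g_j-a|+|\hat g_{j+1}-a-p|+\omega .$$

The last three terms have mean square $O(L^4/n)$. Since the cell has length at most $L^{-5}$, they contribute $o(1/n)$. For a medium atom, $Z$ locates $\theta$ within $\Lambda^{-3}$, so the first term also contributes $o(1/n)$.

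For a large atom apply Lemma 5 to the responses in the cell, with $\hat a=\hat g_j$, $\hat b=\hat g_{j+1}$ and $\xi=\Lambda^{-1/2}$. These two averages are independent of the responses in the cell, and they have the required accuracy except with probability $O(n^{-3})$. Take $q=\hat a(1-\hat a)$ if this is at least $\eta$, and $q=1/4$ otherwise. There are at least $cnL^{-8}$ doses on each side of $\theta$ in the cell, whereas $m\le n/\Lambda^2$.

Let $F(t)=F_i$ when exactly $i$ doses of the cell lie below $t$. The sequence $(F_i-1\{i\ge i_0\})^2$ is unimodal and bounded by one. Applying the regularity of the design to its level sets gives

$$E\int_{\rm cell}(F(t)-1\{\theta\le t\})^2dt\le\frac{\mathcal E+C}{n\min_{\rm cell}h'} .$$

Recall that $p^2m=q$. If $p\le1/\Lambda$ and $a(1-a)\ge2\eta$, Lemma 5(b) shows that the cell contributes at most twice the expression (3). If $p\le1/\Lambda$ and $a(1-a)<2\eta$, it contributes at most $C/n$; use Lemma 5(a) when $q=1/4$ and Lemma 5(b) otherwise. The atoms with $p>1/\Lambda$ cost at most $C_\eta/n$ each, and their expected number is $O(\log\Lambda)=o(L)$.

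Sum these bounds and apply Lemma 2 with $\beta=0$, majorizing the indicator of $\sigma^2<2\eta$ by a continuous function. We obtain

$$\limsup\frac nkR\le3\int\frac v{h'}\,dt+C\int P(\sigma^2(t)<3\eta)\,dt .$$

Since $\sigma(t)>0$ almost surely for $0<t<1$, letting $\eta\to0$ proves the upper bound.

*Part 2: a lower bound, and the cost of the levels.* For any fixed designs with $n+O(1)$ trials, put $\mu_n=n^{-1}\sum\delta_{t_i}$. We shall prove that for every continuous $\varphi$,

$$R\ge\frac{3k}n(\Phi_n-o(1)),\qquad\Phi_n=2\int\varphi\sqrt v\,dt-\int\varphi^2d\mu_n .\tag{4}$$

It suffices to treat $\varphi\ge0$ vanishing near 0 and 1. Taking the positive part and cutting it off near the ends does not increase the last integral and loses arbitrarily little in the first. Put $\psi=\varphi/\sqrt v$. Constants may now depend on $\varphi$.

Add $\lfloor\eta n\rfloor$ equally spaced doses and include them in $\mu_n$. This does not increase $R$, and it changes $\Phi_n$ by at most $C\eta$. Let $\mathcal C$ be the union of the cells containing large atoms. Write $R=R_1+R_2$, where $R_1$ is the expected loss off $\mathcal C$ and $R_2$ is the expected loss on $\mathcal C$.

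Return to the notation of Proposition 2. Both $\mathcal C$ and $\hat G$ are $\mathcal H$-measurable. Removing two cells from an interval of length at least $\eta/k$ changes its length by a factor $1-o(1)$. Hence

$$R_1\ge(1-o(1))\,E\Big[1_{\Omega_1}\sum_{j\in\mathcal J,\ \ell_j\ge\eta/k}\frac{w(\theta_j)\sigma_j^2\ell_j}{N_j}\Big].$$

Now use the inequality $1/y\ge2\psi-\psi^2y$, together with $N_j\le n\mu_n(I_j)+n/L^3+1$. For the indices in the sum,

$$\frac{n\ell_j}{N_j}\ge2\psi(\theta_j)-\psi(\theta_j)^2\,\frac{\mu_n(I_j)}{\ell_j}-o(1).$$

Multiply by $w(\theta_j)\sigma_j^2$, sum, and take expectations on $\Omega_1$. By Lemma 2, the first term gives at least $k(2\int v\psi\,dt-C\eta-o(1))$. Here we use that $\sigma_j^2\le\eta$ for $j\notin\mathcal J$, and that the expected number of $\ell_j<\eta/k$ is at most $\eta EK^2/k\le C\eta k$.

Let $\ell(t)$ be the length of the interval between large atoms that contains $t$, and let $\chi(y)=y^{-1}1\{y\ge\eta\}$. The term to be subtracted is at most

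$$k\int w(t)\psi(t)^2\,E\big[\sigma^2(t)\chi(k\ell(t))\big]\,\mu_n(dt)+o(k).$$

Condition on the sizes of all atoms and on which of them lie in $[0,t]$. This determines $G(t)$. The $K_-$ large atoms to the left of $t$ and the $K_+$ to the right remain independent and uniform on their respective sides. Uniformly for $t$ in the support of $\psi$, both $K_-/(kt)$ and $K_+/(k(1-t))$ tend to one in probability. Thus the conditional law of $k\ell(t)$ approaches that of a sum $\gamma'$ of two independent standard exponentials. Since $\chi$ is bounded and $E\chi(\gamma')\le E(1/\gamma')=1$, the last display is at most $k\int v\psi^2d\mu_n+o(k)$. We conclude that

$$R_1\ge\frac kn(\Phi_n-C\eta-o(1)).\tag{5}$$

*Part 3: the cost of the positions.* An arbitrary design need not be locally uniform at the scale on which a given atom is located. We show that it is so at almost all scales, by an energy increment argument of the kind used in regularity lemmas.

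For a dyadic interval $B$ put $h_B=\mu_n(B)/|B|$. Let $i=\lceil\frac14\log_2L\rceil$. Call $B$ *flat* if each of its $2^i$ equal subintervals $B'$ has $|h_{B'}-h_B|\le L^{-1/8}$. Let $b_d$ be the total length of the intervals of length $2^{-d}$ that are not flat and have $h_B\le1/\eta$. The numbers $a_d=\sum_{|B|=2^{-d}}|B|/(1+h_B)$ lie in $[0,1]$, and

$$a_{d+i}-a_d=\sum_B\sum_{B'\subset B}\frac{|B'|\,(h_{B'}-h_B)^2}{(1+h_B)^2(1+h_{B'})}\ge c_\eta L^{-1/2}\,b_d .$$

The left sides sum over $d$ to at most $i$. Therefore

$$\sum_db_d=o(L).\tag{6}$$

By Lemma 3, choose $T_0$ so that $\rho(T)\ge2-\eta/2$ for $T\ge2\eta T_0$. For $x<p\le1/\Lambda$, define $d=d(p)$ by $T_0\le np^22^{-d}<2T_0$. Each dyadic interval of length $2^{-d}$ then lies within a cell. Because of the added doses it has $h_B\ge\eta/2$.

Bound $R_2$ below by keeping only the cells that contain exactly one large atom, of size at most $1/\Lambda$. By (ii),

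$$R_2\ge\int_x^{1/\Lambda}\sum_{|B|=2^{-d(p)}}r(B,p)\;M(1-p)^{M-1}\frac{dp}p,\tag{7}$$

where $r(B,p)$ is defined as follows. Draw $G$ from the prior and let the true distribution be $(1-p)G+p\delta_\theta$. Take the expected loss on $B$, counting it only when $G$ has no large atom in the cell containing $B$, and integrate over $\theta\in B$.

Suppose $B=(s,s']$ is flat and $h_B\le1/\eta$. Reveal $G$, $p$ and $B$ to the statistician, so that only the doses in $B$ are informative about $\theta$. The probability that $G(B)>1/L$, or that $G$ has a large atom in the cell, is $o(1)$ uniformly. Outside these events, when $\sigma^2(s)\ge\eta$, rescale $B$ to $(0,1]$ and apply Lemma 4 with

$$T=\frac{np^2|B|h_B}{\sigma^2(s)}\in[2\eta T_0,\;2T_0/\eta^2].$$

Flatness supplies the condition on the dose counts. A subsequence argument makes the conclusion uniform, since $T$ and $G(s)$ range over compact sets. The integral over $\theta$ is therefore at least

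$$p^2|B|^2\,(\min_Bw)\,\frac{2-\eta}T=|B|\,(2-\eta)\,\frac{\sigma^2(s)\min_Bw}{nh_B}.$$

Take expectations and use $1/h_B\ge(2\psi(s)-\psi(s)^2h_B)_+$, whose right side is bounded. This gives

$$r(B,p)\ge\frac{|B|}n\Big\{2v(s)\big(2\psi(s)-\psi(s)^2h_B\big)-C\eta-o(1)\Big\}.$$

If $h_B>1/\eta$ the same inequality holds for large $C$, because its right side is negative. For the remaining intervals its right side is at most $C|B|/n$. Hence

$$\sum_Br(B,p)\ge n^{-1}\{2\Phi_n-C\eta-o(1)-Cb_{d(p)}\}.$$

The measure in (7) has total mass $(1+o(1))k$, and it gives mass at most $C$ to each value of $d(p)$. By (6),

$$R_2\ge\frac kn(2\Phi_n-C\eta-o(1)).$$

Adding (5) and letting $\eta\to0$ proves (4).

*Part 4: conclusion.* The choice $\varphi=\sqrt v/h$ in (4) completes (a). The constant choice $\varphi=c_0:=\int\sqrt v\,dt$ gives the lower bound in (b). The matching upper bound follows from (a), with $h$ proportional to $\sqrt v+\varepsilon$ and $\varepsilon\to0$.

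Finally, let $\mu$ be a weak limit point of the dose distributions of an asymptotically optimal sequence. By (4), $2\int\varphi\sqrt v\,dt-\int\varphi^2d\mu\le c_0^2$ for all continuous $\varphi$, with equality at $\varphi=c_0$. Varying $\varphi$ about $c_0$ gives $c_0\,d\mu=\sqrt v\,dt$. □

**EXAMPLE 1.** Let $w=1$, as in Antoniak's conjecture. Equally spaced doses and the best fixed designs have risks asymptotic to

$$\frac{M^2}{4(M+1)}\,\frac{\log n}n\qquad\text{and}\qquad\frac{3\pi^2M^2}{128(M+1)}\,\frac{\log n}n$$

respectively. The conjectured design thus fails to be optimal in large samples for every $M$, although its efficiency is $3\pi^2/32\approx0.925$. The optimal doses approach the semicircle density $(8/\pi)\sqrt{t(1-t)}$.

## 6. A sequential design problem

Our sequential designs begin with a short pilot experiment that locates the visible jumps. To *measure $G(t)$ to accuracy $a$* means to make $\lceil(\log L)^2/a^2\rceil$ new trials at $t$ and report the proportion of responses. By Hoeffding's inequality, the error exceeds $a$ with probability at most $2\Lambda^{-2}$. Put $\tau=L^{3/4}/\sqrt n$.

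1. To test a dyadic interval, measure $G$ at both ends to accuracy $\tau/10$. Call the interval *active* if the measured increment $\hat p$ exceeds $\tau$. Test $(0,1]$, and then both halves of every active interval longer than a cell.
2. Bisect each active cell repeatedly. Measure $G$ at the current midpoint to accuracy $\hat p/10$. Keep the left half if the result exceeds the average of the two end values found for the cell in step 1, and keep the right half otherwise. Stop when the length is at most $n^{-2}$, and call the interior of the final interval a *gap*.
3. Let $I_j$ now denote the closed intervals left after removing the gaps, and let $w_j=\int_{I_j}w\,dt$. Measure $G$ at the midpoint of $I_j$ to accuracy $\tau$, obtaining $\hat g_j$. Put $\hat\sigma_j=\sqrt{\hat g_j(1-\hat g_j)}+1/L$.

The pilot is abandoned if it would need more than $nL^{-1/4}$ trials. A completed pilot thus leaves at most $L^{5/4}$ intervals. Define

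$$U_1=\sum_j\hat\sigma_j\sqrt{w_j},\qquad U_2=\sum_j(\hat\sigma_jw_j)^{2/3},$$

and take both to be zero if the pilot is abandoned. Let $\Delta_j$ be the increment of $G$ over $I_j$.

**LEMMA 6.** *There is an event $\Omega'\subset\Omega$, determined by $G$ and the pilot, with $P(\Omega'^c)=O(L^{-2})$, on which the pilot is completed and the following hold.*

(a) *Each gap contains exactly one atom that is not small, and each large atom lies in a gap.*

(b) *$\sum\Delta_j\le2\tau(\log L)^3$, and $\Delta_j\le\omega$ for all but $(\log L)^3$ indices.*

(c) *$\sigma(t)\le\hat\sigma_j\le\sigma(t)+2/L$ for $t\in I_j$.*

*Moreover, $U_1^2/k\to(\pi/4)S^2$ and $8U_2^3/L\to V$ in probability.*

PROOF. Let $\Omega'$ be the part of $\Omega$ on which the first $L^3$ measurements, or all of them if there are fewer, have their stated accuracy. Then $P(\Omega'^c)=O(L^{-2})$.

As long as the measurements are accurate, every interval containing an atom larger than $1.2\tau$ is active when tested. Every active interval has increment above $0.8\tau$, and so contains an atom that is not small. Thus there are at most $CL$ active intervals of each length, and step 1 makes $O(L\log L)$ measurements.

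An active cell contains exactly one atom that is not small. Each measurement in step 2 is within $\hat p/5+\omega$ of the measured end value on its own side of that atom. The bisection therefore keeps the correct half every time. The whole pilot makes $O(L^2)$ measurements, which is fewer than $L^3$.

Steps 1 and 3 use $O(L(\log L)^3/\tau^2)$ trials. In step 2 the medium atoms use $O(L(\log L)^5/\tau^2)$ trials. The large atoms have $\hat p>x/2$, and use $o(n/L)$ trials. The total is $O(nL^{-1/2}(\log L)^5)$, so the pilot is completed and (a) holds.

The atoms outside the gaps are small, or medium of size at most $1.2\tau$. This gives (b). Part (c) follows because $\sqrt{g(1-g)}$ changes by at most $|g-g'|^{1/2}$ when $g$ is replaced by $g'$. The two limits are Lemma 2 with $\beta=1/2$ and $\beta=2/3$, the lengths of the gaps being negligible. □

**THEOREM 2.** *Let $R_n^{\rm seq}$ be the infimum of the risk over all designs with $N\le n$, and let $R_n^{\rm var}$ be the infimum over all designs with $EN\le n$. Then*

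$$R_n^{\rm seq}\sim\frac{\pi M}8E(S^2)\,\frac{\log n}n,\qquad R_n^{\rm var}\sim\frac{\pi M}8(ES)^2\,\frac{\log n}n .$$

*Both are attained asymptotically by the pilot, followed by trials allotted to the $I_j$ in proportion to $\hat\sigma_j\sqrt{w_j}$ and a vanishing fraction of equally spaced doses.*

PROOF. For the lower bounds use the notation of Proposition 2. In both cases $P(N\le nL)\to1$. Put $U=\sum_{j\in\mathcal J}\sigma_j\sqrt{w_j}$. Proposition 2(b) and the Cauchy–Schwarz inequality give

$$R\ge(1-o(1))\,E\Big[1_{\Omega_1}\sum_{j\in\mathcal J}\frac{w_j\sigma_j^2}{N_j}\Big]\ge(1-o(1))\,E\Big[1_{\Omega_1}\frac{U^2}{N'}\Big].$$

By Lemma 2, $U/\sqrt k\ge\Gamma(3/2)S_\eta-o_P(1)$, where $S_\eta$ is the integral defining $S$, restricted to $2\eta\le G\le1-2\eta$.

If $N\le n$, then $N'\le(1+o(1))n$. If $EN\le n$, use instead

$$E[1_{\Omega_1}U^2/N']\ge(E1_{\Omega_1}U)^2/EN' .$$

In each case Fatou's lemma, followed by $\eta\to0$, gives the stated lower bound, since $k\,\Gamma(3/2)^2=\pi ML/8$.

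For the upper bounds run the pilot. If it is completed, make $N_j=\lceil\lambda\hat\sigma_j\sqrt{w_j}\rceil$ new trials at the midpoint of $I_j$, and estimate $G$ on $I_j$ by their average. Use zero on the gaps. In all cases add $\lfloor nL^{-1/4}\rfloor$ equally spaced doses. With $n'=n-3nL^{-1/4}$, the choice $\lambda=n'/U_1$ ensures $N\le n$, and the choice $\lambda=n'/EU_1$ ensures $EN\le n$.

On $\Omega'$ we have $\max w_j\le CL^{-3/4}$. By Lemma 6, the expected loss given $G$ and the pilot is then at most

$$\sum_jw_j\Big(\frac{\hat\sigma_j^2}{N_j}+\Delta_j^2\Big)+\frac{CL}{n^2}\le\frac{U_1}\lambda+CL^{-3/4}\tau^2(\log L)^6+\frac{CL}{n^2}=\frac{U_1}\lambda+o\Big(\frac Ln\Big).$$

Apply Proposition 1 with $H=0$ and $b=O(L^{1/4}/n)$. Up to $o(L/n)$, the risks of the two designs are at most $E[1_{\Omega'}U_1^2]/n'$ and $(EU_1)^2/n'$. Now $U_1^2\le CL$ on $\Omega'$, and $U_1^2\le CL^{5/4}$ always. Lemma 6 and bounded convergence complete the proof. □

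The design with $N\le n$ does not involve $M$, so it is asymptotically optimal for every $M$ at once. The design with variable sample size uses the same allocation, but makes more trials when the pilot shows that $G$ is harder to estimate.

**COROLLARY 2.1.** *The ratio $R_n^{\rm fix}/R_n^{\rm seq}$ has a limit as $n\to\infty$. This limit is at least $12/\pi$, and it tends to $12/\pi$ as $M\to\infty$.*

PROOF. The limit is $(12/\pi)(\int\sqrt v\,dt)^2/E(S^2)$, and Minkowski's inequality gives $E(S^2)\le(\int\sqrt v\,dt)^2$. As $M\to\infty$, $\sigma^2(t)\to t(1-t)$ in probability, so the two sides have the same positive limit. □

**EXAMPLE 2.** Let $M=1$ and $w=1$. Then $G(t)$ is beta distributed with parameters $(t,1-t)$, so that $E\sigma(t)=(\frac12-t)\tan\pi t$ and $ES=(\log2)/\pi$. The coefficients of $(\log n)/n$ are as follows.

| Design | Coefficient |
|---|---|
| Equally spaced doses | $1/8=0.125$ |
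| Best fixed design | $3\pi^2/256\approx0.116$ |
| Best design with variable sample size | $(\log2)^2/(8\pi)\approx0.019$ |

## 7. A confidence band problem

A band that contains $G$ must be wide wherever a large jump may lie. We therefore measure a band by its area and not by its greatest width.

**DEFINITION 3.** A *band* is a pair of measurable functions $G_-\le G_+$ computed from the data. It *covers* if $G_-(t)\le G(t)\le G_+(t)$ for all $t\in[0,1]$. Its *area* is $A=\int(G_+-G_-)w\,dt$.

**THEOREM 3.** (a) *Put $a_n=n^{-1}\log n\,\log\log n$. There are designs with $N\le n$, and bands, such that $P(\text{the band covers})\to1$ and $A^2/a_n\to V$ in probability. For any designs with $N\le n$, any bands, and any $c<1$,*

$$P(\text{the band covers and }A^2\le cVa_n)\to0 .$$

(b) *Put $n_\varepsilon=\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$ and let $\varepsilon\to0$. There are designs, and bands with $A\le\varepsilon$, such that $P(\text{the band covers})\to1$ and $N/n_\varepsilon\to2V$ in probability. For any designs, any bands with $A\le\varepsilon$, and any $c<1$,*

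$$P(\text{the band covers and }N\le2cVn_\varepsilon)\to0 .$$

Thus a procedure that improves on either constant fails to cover with probability tending to one on the event that it does so.

PROOF. In (b) take $n=\lceil\varepsilon^{-2}\log(1/\varepsilon)\rceil$, so that $L\log L\sim2\varepsilon^2n_\varepsilon$. The variable $V$ is bounded and almost surely positive. In the notation of Proposition 2, both negative assertions therefore follow if we show, for every $c<1$, that

$$P(\text{the band covers},\ N\le nL,\ N'A^2\le cVL\log L)\to0 .\tag{8}$$

Let $\omega_j=\inf_{I_j}(G_+-G_-)$ and $z=(1-\eta)(2\log L)^{1/2}$. Call $j\in\mathcal J$ *short* if $\omega_j\le2ze_j$. Given $\mathcal H$, coverage confines $u_j$ to a known interval of length at most $\omega_j$. On $\Omega_1$, if more than $L^{1-\eta/2}$ indices are short, Proposition 2(a),(c) bounds the conditional probability of coverage by

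$$(1+o(1))(1-L^{\eta-1})^{L^{1-\eta/2}}\to0 .$$

Otherwise, summing over the indices in $\mathcal J$ that are not short, Hölder's inequality gives

$$A\ge2z\sum\frac{w_j\sigma_j}{\sqrt{N_j}}\ge\frac{2z}{\sqrt{N'}}\Big(\sum(w_j\sigma_j)^{2/3}\Big)^{3/2}.$$

The short indices would add at most $CL^{(1-\eta/2)/3}=o(k^{1/3})$ to the last sum. By Lemma 2,

$$N'A^2\ge\{(1-\eta)^2V_\eta-o_P(1)\}L\log L,$$

where $V_\eta$ is $V$ with its integral restricted to $2\eta\le G\le1-2\eta$. Since $V_\eta\uparrow V$ as $\eta\to0$, this proves (8).

For the positive assertions, run the pilot and use the notation of Section 6. Now put $z=\{2(1+\eta)\log L\}^{1/2}$ and $z'=(\log L)^{1/4}$. Let $N_j$ be the least even integer not below $\lambda(\hat\sigma_jw_j)^{2/3}$, where

$$\lambda=\frac{(1-\eta)n}{U_2}\ \text{ in (a)},\qquad\lambda=\Big(\frac{2zU_2}{(1-\eta)\varepsilon}\Big)^2\ \text{ in (b)} .$$

Make $N_j/2$ new trials at each end of $I_j$. Let $m_j$ be half the sum of the two response proportions, and let $d_j$ be half their difference, right minus left. Put $e_j=\hat\sigma_j/\sqrt{N_j}$. On $I_j$ use the band

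$$m_j\pm\{(z+z')e_j+|d_j|\},$$

and on the gaps use $[0,1]$. If the pilot is abandoned, stop and report any band of area zero.

Condition on $G$ and the pilot, and suppose $\Omega'$ occurs. Then $w_j\ge cL^{-4}$ and $\hat\sigma_j\ge1/L$, and each $N_j$ lies between $nL^{-C}$ and $nL^C$. In particular $e_j\ge\omega$. Each of $m_j,d_j$ is an average of $N_j$ independent bounded terms with variance at most $\hat\sigma_j^2$. By Bernstein's inequality, for $y\le z$, each differs from its mean by more than $ye_j$ with probability at most $2\exp\{-(1-o(1))y^2/2\}$.

There are at most $CL$ intervals. So with probability tending to one, $|m_j-Em_j|\le ze_j$ for all $j$. With probability tending to one we also have $\Delta_j/2\le|d_j|+z'e_j$ for all $j$. This is automatic when $\Delta_j\le\omega$. For the at most $(\log L)^3$ other indices it follows from $Ed_j=\Delta_j/2$ and a union bound. By monotonicity, $|G(t)-Em_j|\le\Delta_j/2$ on $I_j$, and so the band covers.

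For the area, we have $\sum w_je_j\le U_2/\sqrt\lambda$, and Lemma 6(b) gives

$$E\sum w_j|d_j|\le\frac{U_2}{\sqrt\lambda}+\frac{C(\log L)^3}{\sqrt n}.$$

For both choices of $\lambda$, the last term and the area over the gaps are $o_P(U_2/\sqrt\lambda)$. Therefore

$$A\le(2+o_P(1))\,\frac{zU_2}{\sqrt\lambda},\qquad N\le\lambda U_2+2nL^{-1/4}.$$

In (a) this gives $N\le n$ and, by Lemma 6,

$$\frac{A^2}{a_n}\le\frac{1+\eta}{1-\eta}\,V+o_P(1).$$

In (b) it gives $P(A\le\varepsilon)\to1$ and

$$\frac N{n_\varepsilon}\le\frac{1+\eta}{(1-\eta)^2}\,2V+o_P(1).$$

In (b) we replace the band by one of area zero whenever $A>\varepsilon$. Let $\eta$ tend to zero sufficiently slowly. These upper bounds, together with the negative assertions already proved, give the stated convergence in probability. □
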